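\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Span}{span}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Hin}{H_{\mathrm{in}}}
\newcommand{\Hout}{H_{\mathrm{out}}}

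\begin{document}

\title{\bf Optimal convergence exponents of Sum-of-Hermitian-Squares hierarchies on lattices and planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the Sum-of-Hermitian-Squares hierarchy approaches the ground state energy of geometrically local qubit Hamiltonians. For every finite-range Hamiltonian on $\ZZ^D$, the relative error at level $r$ is $O(r^{-1/(D-1)})$ if $D\ge3$ and $O(r^{-1}\log r)$ if $D=2$. The bounds are uniform in the number of qubits and assume nothing about gaps or entanglement. They are optimal, apart from the logarithm. The level needed for accuracy $\epsilon$ is therefore governed by the surface area of a cube of side $1/\epsilon$, as it is for classical spins, whereas the known argument requires its volume. On bounded-degree planar and minor-free graphs we obtain the rate $1/r$, up to logarithms. In particular, the ground state energy density of two-dimensional quantum systems can be computed in time exponential in $\tilde O(1/\epsilon)$, in place of $1/\epsilon^{2}$. The main tool bounds the energy cost of gluing two overlapping quantum marginals by the effective conductance of their overlap, up to logarithms.
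\end{abstract}

\section{Introduction}

Let $H$ be a Hamiltonian on $n$ qubits and $\Hmin$ its least eigenvalue. Trial states bound $\Hmin$ from above. A systematic source of lower bounds is the \emph{sum-of-Hermitian-squares} (SOHS) hierarchy \cite{HM,PNA}. Its $r$-th level is the semidefinite program
\begin{equation}\label{eq:sohs}
H_r=\sup\Big\{\lambda:\ H-\lambda\I=\sum_iA_i^\dagger A_i,\quad A_i\in\Span(\mathcal P_{n,\le r})\Big\},
\end{equation}
where $\mathcal P_{n,\le r}$ is the set of Pauli strings of weight at most $r$.

The first general estimates of $\Hmin-H_r$ are due to Almasi, Bug\'ar, Rouz\'e and Brown \cite{ABRB} and, independently, Klep, Leijenhorst and Magron \cite{KLM}. They bound the relative error by a root of a Krawtchouk polynomial. Their results allow arbitrary interaction patterns and become informative once $r$ is proportional to $n$. In many-body physics, however, the hierarchy is applied to lattice models with $r$ much smaller than $n$ \cite{Wang}. Almasi et al.\ ask what can be gained from structure such as sparsity, and which bounds are tight.

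On a $D$-dimensional lattice, the general bound known to us comes from an argument that goes back to Anderson \cite{And}. Cut the lattice into cubes of side $L$, at a cost of $O(1/L)$ per site, and solve each cube exactly. This takes level $L^D$ and gives the rate $r^{-1/D}$. Approximation schemes for quantum Hamiltonians on planar graphs also cut the system into pieces and diagonalize them \cite{BBT,BH}.

For classical spins one can do better. A cube has treewidth $O(L^{D-1})$, and the commutative hierarchy is exact as soon as its level exceeds the treewidth \cite{WJ}. This gives the rate $r^{-1/(D-1)}$. The underlying fact is that two probability distributions which agree on their common variables have a joint extension. Monogamy of entanglement makes this false for quantum states, and the ground state energy problem is already QMA-hard on a line \cite{AGIK}. Guarantees for relaxations by overlapping marginals are available for commuting Hamiltonians on trees and for weakly interacting chains \cite{LRB}. We show that the classical exponent nevertheless holds for all finite-range quantum Hamiltonians.

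\subsection{Results}

Write $H=\sum_Ph_PP$ in the Pauli basis. We say that $H$ has \emph{range $w$ on $\ZZ^D$} if its qubits occupy distinct points of $\ZZ^D$ and each string with $h_P\ne0$ has support of $\ell_\infty$-diameter at most $w$.

\begin{theorem}\label{thm:lattice}
For all integers $D\ge2$ and $w\ge1$ there are constants $C,r_0$ such that, for every Hamiltonian $H$ of range $w$ on $\ZZ^D$ and every $r\ge r_0$,
\[
\Hmin-H_r\le C\,\|H\|\cdot
\begin{cases}r^{-1}\log r,&D=2,\\ r^{-1/(D-1)},&D\ge3.\end{cases}
\]
\end{theorem}

The lattice can be replaced by a spectral condition on the interaction graph. Let $\lambda_2$ denote the second smallest eigenvalue of the graph Laplacian.

\begin{theorem}\label{thm:graph}
Let $D\ge2$ be real. Let $G$ be a graph with $n$ vertices and maximum degree at most $\Delta$, in which every induced subgraph with $k\ge2$ vertices has $\lambda_2\le C_0k^{-2/D}$. If $H$ is a $2$-local qubit Hamiltonian on $G$ with all $|h_P|\le J$, then
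\[
\Hmin-H_r\le C\,Jn\;r^{-1/(D-1)}\log^8r\qquad(r\ge r_0),
\]
where $C$ and $r_0$ depend only on $D,\Delta,C_0$.
\end{theorem}

A graph with $k$ vertices has $\lambda_2\le8\Delta/k$ if it is planar \cite{ST}, and $\lambda_2=O(\Delta/k)$ if it excludes a fixed minor \cite{BLR}. Theorem~\ref{thm:graph} therefore applies to these classes with $D=2$. Classical instances show that the exponents cannot be improved.

\begin{theorem}\label{thm:lower}
For every integer $D\ge2$ there is $c>0$ such that, for all large $r$, some nonzero diagonal Hamiltonian of range $2$ on $\ZZ^D$ satisfies $\Hmin-H_r\ge c\|H\|r^{-1/(D-1)}$. Likewise, for all large $r$, some diagonal $2$-local Hamiltonian with bounded coefficients on a bounded-degree planar graph satisfies $\Hmin-H_r\ge cn/r$.
\end{theorem}

Our certificates are sums of positive operators on explicitly given sets of at most $r$ qubits. This has consequences beyond the hierarchy.

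\begin{corollary}\label{cor:alg}
Let $0<\epsilon<1/2$. In the setting of Theorem~\ref{thm:lattice}, put $R=\epsilon^{-1}\log(1/\epsilon)$ if $D=2$ and $R=\epsilon^{-(D-1)}$ if $D\ge3$.
\begin{enumerate}
\item A deterministic classical algorithm computes $\Hmin$ to within $\epsilon\|H\|$ in time $2^{O(R)}$ times a polynomial in the input length.
\item There is a tree tensor network state, with $2^{O(R)}$ entries per tensor, whose energy is at most $\Hmin+\epsilon\|H\|$.
\end{enumerate}
In the setting of Theorem~\ref{thm:graph}, both statements hold with error $\epsilon Jn$ and $R=\epsilon^{-(D-1)}\log^{O(1)}(1/\epsilon)$.
\end{corollary}

Cutting and diagonalizing gives $R=\epsilon^{-D}$ in both statements. On planar graphs, our running time matches that of the schemes for \emph{classical} problems \cite{Baker,BBT}, up to logarithms in the exponent. In two dimensions, Huang \cite{Huang} obtains projected entangled pair states of bond dimension $2^{O(1/\epsilon)}$ for states that obey an area law. The second statement needs no such hypothesis, and its networks can be contracted efficiently.

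\subsection{Outline of the proof technique}

Let $\varphi$ be a function from the qubits to $[0,1]$. Define its \emph{Dirichlet energy} by
\begin{equation}\label{eq:dirichlet}
\Ec(\varphi)=\sum_{P\ne\I}|h_P|\,\osc_P(\varphi)^2,\qquad
\osc_P(\varphi)=\max_{\supp P}\varphi-\min_{\supp P}\varphi .
\end{equation}
Suppose we are given states on $\{\varphi<1\}$ and on $\{\varphi>0\}$ that agree on the overlap. They may have no joint extension. Theorem~\ref{thm:glue} shows that the energy they predict still cannot lie below $\Hmin$ by more than about $\Ec(\varphi)$. For two-body interactions, the minimum of $\Ec$ over the values on the overlap is the effective conductance between $\{\varphi=0\}$ and $\{\varphi=1\}$. By duality, $H-\Hmin\I$ splits at this cost into two positive operators, one on each region. The statement resembles the IMS localization formula for Schr\"odinger operators \cite{Simon}, but it localizes to tensor factors.

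Terms on which $\varphi$ is constant cost nothing, however large or nonlocal they are. So the splitting can be iterated, as in nested dissection \cite{George}. We use separators that become \emph{thicker} as the regions become smaller. In two dimensions, a shell of thickness $m$ inside a square of side $s$ contains about $sm$ qubits and has conductance about $s/m$. Taking $m=r/s$ keeps the shell within the budget of $r$ qubits, and costs $1/r$ per site at each of $O(\log r)$ scales. For $D\ge3$ the costs form a geometric series.

To prove the gluing theorem, we realize the two marginals as one state of a ring. All proper covers of this ring have energy at least $\Hmin$ per period. We compare the ring with its covers through a quantum transfer matrix \cite{Suzuki} at complex time $z$. The covers control its spectral radius, and the ring is its trace. The transfer matrix is close to low rank near $z=0$, and subharmonicity carries this information to real $z$. For general $\varphi$, we give each interaction its own holomorphic time, with an essential singularity at $0$ whose strength is proportional to $\osc_P(\varphi)$. Bounding a rank by choosing a rarely crossed cut is an idea of Arad, Kitaev, Landau and Vazirani \cite{AKLV}; see also \cite{KAA}.

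\section{Preliminaries}

\subsection{Notations}

We write $\supp P$ for the set of qubits on which $P$ acts nontrivially, $|H|_1=\sum_{P\ne\I}|h_P|$, and $\clip(x)=\min\{1,\max\{0,x\}\}$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Section~\ref{sec:glue}, and afterwards may depend on $D,w,\Delta,C_0$.

A positive semidefinite operator supported on at most $r$ qubits has a square root in $\Span(\mathcal P_{n,\le r})$. It is thus an admissible summand in \eqref{eq:sohs}.

\subsection{Eigenvalues and subharmonic functions}

Order the eigenvalues $\mu_1,\mu_2,\dots$ of a square matrix $T$ by decreasing modulus, with multiplicity. We use the following standard facts.
\begin{itemize}
\item The spectral radius satisfies $\spr T=\limsup_k|\Tr T^k|^{1/k}$.
\item We have $|\mu_1\cdots\mu_N|=\spr(\wedge^NT)\le\|\wedge^NT\|$. For any rectangular matrix $A$, the norm $\|\wedge^NA\|$ is the product of its $N$ largest singular values. It is at most $(\|A\|_{\mathrm{HS}}^2/N)^{N/2}$.
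\item If $T(z)$ is holomorphic, then $\log\spr T(z)$ is subharmonic or identically $-\infty$ (Vesentini's theorem; see \cite[Section~6.4]{Ransford}). The same therefore holds for $\log|\mu_1\cdots\mu_N|$.
\end{itemize}

Let $\DD=\{z:\Re z>0,\ |z|<2\}$, and let $\omega$ be harmonic measure on $\partial\DD$ seen from $z=1$. The next lemma is proved in Appendix~\ref{app:disc}.

\begin{lemma}\label{lem:disc}
\begin{enumerate}
\item For $0\le t\le1$ we have $t/3\le\omega(i[-t,t])\le t/2$.
\item Let $u:\overline\DD\to[-\infty,\infty)$ be continuous, and subharmonic in $\DD$. Suppose $u\le g$ on $\partial\DD$, where $g$ is bounded and piecewise continuous. If $\kappa\ge0$ and $u(x)\le-\kappa/x+O(1)$ as $x\downarrow0$, then $u(1)\le\int g\,d\omega-3\kappa/4$.
\end{enumerate}
\end{lemma}

\section{Gluing two marginals}\label{sec:glue}

Let $\Hc_0,\dots,\Hc_m$ be finite-dimensional Hilbert spaces, called \emph{layers}, and let $0=\varphi_0<\dots<\varphi_m=1$. In this section
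\begin{equation}\label{eq:chain}
H=\sum_{x=0}^mK_x+\sum_{e\in\Ic}J_eP_e,\qquad P_e=\bigotimes_{x=e^-}^{e^+}P_{e,x}.
\end{equation}
Here $K_x$ is an arbitrary Hermitian operator on $\Hc_x$, the set $\Ic$ is finite, $J_e>0$, and $P_{e,x}$ is a Hermitian contraction on $\Hc_x$. We assume $e^-<e^+$ and $(e^-,e^+)\ne(0,m)$. Put
\[
\theta_e=\varphi_{e^+}-\varphi_{e^-},\qquad \Lambda=\sum_eJ_e,\qquad \Ec=\sum_eJ_e\theta_e^2 .
\]
The operator $\Hin=K_m+\sum_{e^+=m}J_eP_e$ acts on layers $1,\dots,m$, and $\Hout=H-\Hin$ acts on layers $0,\dots,m-1$. The overlap is $\Hc_B=\Hc_1\otimes\dots\otimes\Hc_{m-1}$.

\begin{theorem}[Gluing]\label{thm:glue}
Let $\rho$ and $\sigma$ be states on layers $0,\dots,m-1$ and $1,\dots,m$ with the same marginal on $\Hc_B$. Put $\widehat E=\Tr\rho\Hout+\Tr\sigma\Hin$. Then $\Hmin\le\widehat E+\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] $\varphi_x=x/m$ for all $x$, $\theta_e=1/m$ for all $e$, and $\delta=72\,\Ec$;
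\item[(b)] $\eta>0$ is any number with $\eta\ge\Ec$, and $\delta=C\eta\log^2\big(2+m|\Ic|\Lambda/\eta\big)$.
\end{itemize}
Consequently, if $H\succeq0$, there is a Hermitian operator $Y$ on $\Hc_B$ such that
\begin{equation}\label{eq:split}
\Hin+Y\succeq0,\qquad \Hout-Y+\delta\I\succeq0 .
\end{equation}
\end{theorem}

Neither bound depends on the dimensions of the layers or on the $K_x$. For a uniform chain, (a) gives a cost of order $1/m$. This agrees with the error of order $m^{-2}$ per site observed numerically for critical chains in \cite{Kull}.

The last assertion follows from the first by semidefinite duality. The maximally mixed pair is strictly feasible, so
\[
\min_{\rho,\sigma}\widehat E=\max_Y\big[\lambda_{\min}(\Hin+Y)+\lambda_{\min}(\Hout-Y)\big],
\]
and the maximum is attained. Adding a scalar to an optimal $Y$ gives \eqref{eq:split}.

For $1\le x\le m$, let $\Gamma_x=\{e:e^-<x\le e^+\}$ be the set of terms that cross the $x$-th cut. The product of the marginal of $\rho$ to the left of this cut and the marginal of $\sigma$ to its right shows that
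\begin{equation}\label{eq:crude}
\Hmin\le\widehat E+2\sum_{e\in\Gamma_x}J_e .
\end{equation}
This settles the case $\Ic=\emptyset$, so we assume $\Ic\neq\emptyset$ and hence $m\ge2$.

\subsection{The transfer matrix}

Purify $\rho$ and $\sigma$ so that the complements of $\Hc_B$ have equal dimensions. The two purifications then differ by a unitary on the complement. We obtain a space $\Hc_*$, a unit vector $\psi\in\Hc_B\otimes\Hc_*$, and unital $*$-homomorphisms $\iota_0,\iota_m$ from the operators on $\Hc_0,\Hc_m$ to those on $\Hc_*$, such that
\begin{equation}\label{eq:purif}
\langle\psi|X_B\otimes\iota_0(X_0)|\psi\rangle=\Tr\rho(X_0\otimes X_B),\qquad
\langle\psi|X_B\otimes\iota_m(X_m)|\psi\rangle=\Tr\sigma(X_B\otimes X_m).
\end{equation}
The ranges of $\iota_0$ and $\iota_m$ need not commute. The site $*$ closes the chain into a ring of dimension $d=\dim(\Hc_B\otimes\Hc_*)$.

Fix $\Omega\ge\Lambda+\sum_x\|K_x\|$ and a step size $0<\tau\le c_0/\Omega$, where $c_0\le1/2$ is a sufficiently small absolute constant. Fix an even number $M$ of steps and put $\beta=M\tau$. For each $e$, let $\xi_e$ be a function that is continuous on $\overline\DD$ and holomorphic in $\DD$, with
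\begin{equation}\label{eq:xi}
\xi_e(\bar z)=\overline{\xi_e(z)},\qquad|\xi_e(z)|\le3|z| .
\end{equation}
One step of the evolution is
\[
W(z)=\prod_x\exp(-\tau zK_x)\prod_{e}\big(\I-\tau\xi_e(z)J_eP_e\big)
=\sum_{S\subseteq\Ic}c(S)\bigotimes_{x=0}^mO_x(S).
\]
Products over $e$ are taken in a fixed order, and
\[
c(S)=\prod_{e\in S}\big(-\tau\xi_e(z)J_e\big),\qquad
O_x(S)=\exp(-\tau zK_x)\prod_{e\in S:\ e^-\le x\le e^+}P_{e,x}.
\]

A \emph{history} is a sequence $\alpha=(S_1,\dots,S_M)$ of subsets of $\Ic$. Its weight is $c(\alpha)=\prod_tc(S_t)$, and $\alpha|\Gamma$ denotes the history $(S_t\cap\Gamma)_t$. Define
\[
F_x(\alpha)=\Tr\sideset{}{'}\prod_{t}O_x(S_t)\quad(0<x<m),\qquad
F_*(\alpha,\alpha')=\Tr\sideset{}{'}\prod_{t}\iota_m(O_m(S_t))\,\iota_0(O_0(S'_t)).
\]
The prime means that for even $t$, the factor $A(z)$ is replaced by $A(\bar z)^\dagger$. This reverses the order of the operators within that step and preserves holomorphy. Note that $F_x$ depends only on $\alpha|\Gamma_x$ and $\alpha|\Gamma_{x+1}$, while $F_*$ depends only on $\alpha|\Gamma_m$ and $\alpha'|\Gamma_1$.

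The \emph{transfer matrix} is indexed by histories contained in $\Gamma_1$:
\begin{equation}\label{eq:T}
T(z)_{\gamma,\gamma'}=\sum_{\alpha:\ \alpha|\Gamma_1=\gamma}c(\alpha)\,F_1(\alpha)\cdots F_{m-1}(\alpha)\,F_*(\alpha,\gamma').
\end{equation}
Let $\mu_1(z),\mu_2(z),\dots$ be its eigenvalues. For $N$ at most the size of $T$, set
\[
u_N(z)=\frac1{\beta N}\log|\mu_1(z)\cdots\mu_N(z)|+\Hmin\Re z,\qquad
b(z)=\sum_eJ_e\,\big|\Re(\xi_e(z)-z)\big| .
\]
Each $u_N:\overline\DD\to[-\infty,\infty)$ is continuous, and subharmonic in $\DD$.

\begin{prop}\label{prop:transfer}
\begin{enumerate}
\item On $\overline\DD$ we have $u_N\le b+\varepsilon_0$, where $\varepsilon_0=\beta^{-1}\log d+C\tau\Omega^2$.
\item If $u_N(1)\le\delta_0-2\beta^{-1}\log N$ for all $N$, then
$\Hmin\le\widehat E+b(1)+\delta_0+C\tau\Omega^2+\beta^{-1}$.
\end{enumerate}
\end{prop}

\begin{proof}
On the $k$-fold cover $(\Hc_B\otimes\Hc_*)^{\otimes k}$ of the ring, consider
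\[
\Wc_k(z)=\sum_{S^1,\dots,S^k\subseteq\Ic}\ \bigotimes_{j=1}^k\Big[c(S^j)\bigotimes_{x=1}^{m-1}O_x(S^j)\otimes\iota_m(O_m(S^j))\,\iota_0(O_0(S^{j+1}))\Big],
\]
where $S^{k+1}=S^1$. Expanding the product and factorizing the trace over sites gives
\begin{equation}\label{eq:trace}
\Tr T(z)^k=\Tr\big(\Wc_k(z)\,\Wc_k(\bar z)^\dagger\big)^{M/2}.
\end{equation}
Let $H(z)=z\sum_xK_x+\sum_e\xi_e(z)J_eP_e$. Expanding the exponentials shows that
\begin{equation}\label{eq:first}
W(z)=\I-\tau H(z)+Z(z),
\end{equation}
where $Z(z)$ is a sum of tensor products over the layers whose norms add up to at most $C\tau^2\Omega^2$.

\emph{Part 1.} Let $k\ge2$. Let $\pi_j$ place $\Hc_B$ on its $j$-th copy, layer $m$ on the $j$-th copy of $\Hc_*$ through $\iota_m$, and layer $0$ on the cyclically preceding copy through $\iota_0$. These copies are distinct, so $\pi_j$ is a $*$-homomorphism and therefore a contraction. We have
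\[
\Wc_k=\sum_Sc(S)\,\pi_1\big(O_1(S)\otimes\dots\otimes O_m(S)\big)\,\pi_2(W)\cdots\pi_k(W)\,\pi_1\big(O_0(S)\big).
\]
Hence $\|\Wc_k\|$ is at most $\|W\|^{k-1}$ times a factor independent of $k$. Letting $k\to\infty$ in \eqref{eq:trace} yields
\[
\spr T(z)\le d\,\big(\|W(z)\|\,\|W(\bar z)\|\big)^{M/2}.
\]
Since $\Re z\ge0$, the Hermitian part of $H(z)$ is bounded below by $\Hmin\Re z-b(z)$. Applying \eqref{eq:first} to $W^\dagger W$ gives
\[
\|W(z)\|\le\exp\big(-\tau\Hmin\Re z+\tau b(z)+C\tau^2\Omega^2\big).
\]
As $b(\bar z)=b(z)$ and $u_N\le u_1$, the claim follows.

\emph{Part 2.} The operator $\Wc_1$ is the image of $W$ under the linear map $X_0\otimes X_B\otimes X_m\mapsto X_B\otimes\iota_m(X_m)\iota_0(X_0)$. This map does not increase the norm of a tensor product. No term of $H$ meets both end layers, so \eqref{eq:purif} and \eqref{eq:first} give
\[
\|\Wc_1(1)\|\ge\Re\langle\psi|\Wc_1(1)|\psi\rangle\ge1-\tau\big(\widehat E+b(1)\big)-C\tau^2\Omega^2 .
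\]
By \eqref{eq:trace} and the smallness of $\tau\Omega$,
\[
\Tr T(1)\ge\|\Wc_1(1)\|^M\ge\exp\big(-\beta(\widehat E+b(1)+C\tau\Omega^2)\big).
\]
On the other hand, $|\mu_N|\le|\mu_1\cdots\mu_N|^{1/N}$, so the hypothesis implies
\[
\Tr T(1)\le\exp\big(\beta(\delta_0-\Hmin)\big)\sum_NN^{-2}.
\]
Comparing the two bounds finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glue}(a)}

Here the sets $\Gamma_x$ are disjoint and $\Ec=\Lambda/m^2$. If $m<12$, then \eqref{eq:crude} gives an error of at most $2\Lambda/m\le24\Ec$. Assume $m\ge12$. Take $\xi_e(z)=z$, so that $b=0$.

Let $G_x$ be the diagonal matrix of weights of the histories contained in $\Gamma_x$. Regard $F_x$ as a matrix indexed by the histories in $\Gamma_x$ and $\Gamma_{x+1}$. With $F_m=F_*$ and $G_{m+1}=G_1$, the matrix $T=G_1F_1\cdots G_mF_m$ has the same eigenvalues as
\[
\prod_{x=1}^mG_x^{1/2}F_xG_{x+1}^{1/2},
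\]
for any choice of diagonal square roots.

Let $z=iy$. All $O_x(S)$ are then contractions, so the entries of $F_x$ are bounded by the dimension of the corresponding site of the ring. Also,
\[
\Tr|G_x|=\prod_{e\in\Gamma_x}(1+\tau|y|J_e)^M .
\]
The product of the Hilbert--Schmidt norms of the $m$ factors is therefore at most $d\prod_x\Tr|G_x|\le d\exp(\beta|y|\Lambda)$. Submultiplicativity of $\|\wedge^N\cdot\|$ gives
\[
u_N(iy)\le\frac{\log d}\beta+|y|\Lambda-\frac{m}{2\beta}\log N .
\]
Use this bound for $|y|\le t=12/m$, and use $u_N\le\varepsilon_0$ on the rest of $\partial\DD$. Lemma~\ref{lem:disc} with $\kappa=0$ yields
\[
u_N(1)\le\varepsilon_0+\frac{t^2\Lambda}2-\frac{mt}{6\beta}\log N=\varepsilon_0+72\,\Ec-\frac2\beta\log N .
\]
Apply Proposition~\ref{prop:transfer}, let $M\to\infty$, and then let $\tau\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:glue}(b)}

By \eqref{eq:crude} we may assume $\eta\le\Lambda$.

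\paragraph{Step 1: bounding the $K_x$.}
Shift each $K_x$ so that its least eigenvalue is $0$. Then $\Hmin\le\Lambda$. Replace $K_x$ by $\min\{K_x,R\}$, where $R=3\Lambda^2/\eta$. This does not increase $\widehat E$.

Let $\Pi$ project onto the subspace on which all the original $K_x$ are at most $R$. A unit vector $v$ with $\|(\I-\Pi)v\|=t$ has new energy at least
\[
\Hmin(1-t^2)+(R-\Lambda)t^2-2\Lambda t\ \ge\ \Hmin-\frac{\Lambda^2}{R-2\Lambda}\ \ge\ \Hmin-\eta .
\]
At a cost of $\eta$ we may thus take $\Omega=(m+1)R+\Lambda$. Fix
\[
\tau=c_0\eta/\Omega^2,\qquad p=\tau\eta/|\Ic|,\qquad s=6\log(1/p).
\]
Then $p\le1/2$ and $1\le s\le C\log(2+m|\Ic|\Lambda/\eta)$.

The terms with $\theta_e>1/s$ have total strength at most $s^2\Ec$. Deleting them changes $\Hmin-\widehat E$ by at most $2s^2\Ec$. We delete them, keeping $\Omega,\tau,p,s$ fixed. Now $y_e:=s\theta_e\le1$ for every $e$.

\paragraph{Step 2: a separate time for each term.}
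With the principal square root, define
\[
\xi_e(z)=z\exp\Big(1-\sqrt{1+y_e^2/z^2}\Big)\qquad(\Re z>0).
\]
The root is holomorphic, has nonnegative real part, and extends continuously to the imaginary axis away from $0$. So $\xi_e$ extends continuously to $\overline\DD$, with $\xi_e(0)=0$, and satisfies \eqref{eq:xi}. It has three further properties.
\begin{itemize}
\item For $z=iy$ with $|y|\ge y_e$ the root is real, so $\Re(\xi_e(z)-z)=0$. For $|y|\le y_e$ we have $|\xi_e(iy)|\le3y_e$.
\item For $|z|\ge1$ we have $|1-\sqrt{1+y_e^2/z^2}|\le y_e^2/|z|^2\le1$, so $|\xi_e(z)-z|\le2y_e^2$.
\item For real $0<z\le1/3$ we have $|\xi_e(z)|\le\exp(-s\theta_e/z)$.
\end{itemize}
The first two properties and Lemma~\ref{lem:disc} give
\begin{equation}\label{eq:b}
b(1)\le2s^2\Ec,\qquad\int b\,d\omega\le\sum_eJ_e\Big(\frac{y_e}2\cdot3y_e+2y_e^2\Big)\le4s^2\Ec .
\end{equation}

\paragraph{Step 3: low rank near the origin.}
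Let $n_x(\alpha)=\sum_t|S_t\cap\Gamma_x|$ be the number of times that $\alpha$ crosses the $x$-th cut. For real $j\ge0$ write $T=T'+T''$, where $T'$ collects the histories in \eqref{eq:T} with $\min_xn_x(\alpha)\le j$.

Classify these histories by the first $x$ with $n_x(\alpha)\le j$ and by $\alpha|\Gamma_x$. Within a class, the terms to the left of the cut and those to its right are summed independently. The row index, the factors $F_1,\dots,F_{x-1}$ and the conditions $n_{x'}>j$ for $x'<x$ involve only the left terms. The column index and the remaining factors $F$ involve only the right terms, and the weight factorizes. Each class therefore contributes rank at most one, and
\begin{equation}\label{eq:rank}
\operatorname{rank}T'\le m\sum_{l\le j}\binom{M|\Ic|}{l}\le m\,p^{-j}(1+p)^{M|\Ic|}\le m\,p^{-j}\exp(\beta\eta).
\end{equation}
Every history in $T''$ satisfies
\[
\sum_t\sum_{e\in S_t}\theta_e=\sum_{x=1}^m(\varphi_x-\varphi_{x-1})\,n_x(\alpha)>j .
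\]
Hence $\|T''(z)\|=O(\exp(-sj/z))$ and $\|T(z)\|=O(1)$ as $z\downarrow0$. These implied constants may depend on everything except $z$.

\paragraph{Step 4: conclusion.}
Suppose $N\ge2m\exp(\beta\eta)$. Choose $j$ so that the right side of \eqref{eq:rank} equals $N/2$, that is,
\[
sj=6\big(\log(N/2m)-\beta\eta\big).
\]
At least $N/2$ of the $N$ largest singular values of $T$ are at most $\|T''\|$. Thus $u_N(z)\le-sj/(2\beta z)+O(1)$ as $z\downarrow0$. Lemma~\ref{lem:disc}, Proposition~\ref{prop:transfer} and \eqref{eq:b} now give
\[
u_N(1)\le\varepsilon_0+4s^2\Ec-\frac{3sj}{8\beta}
\le\varepsilon_0+4s^2\Ec+2\eta+\frac{2\log(2m)}\beta-\frac2\beta\log N .
\]
For smaller $N$, the last bound follows from the case $\kappa=0$ of the lemma.

Apply Proposition~\ref{prop:transfer} and let $M\to\infty$ with $\tau$ fixed. Since $\tau\Omega^2\le\eta$, the total error, including Step~1, is at most $8s^2\Ec+C\eta\le Cs^2\eta$. \qed

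\section{Construction of the certificate}

We return to an $n$-qubit Hamiltonian $H$. Given $\varphi:[n]\to[0,1]$, group the qubits into layers according to the value of $\varphi$, allowing empty layers. The strings with $\osc_P(\varphi)=0$ make up the $K_x$. Each other string is a term $e$ with $J_e=|h_P|$ and $\theta_e=\osc_P(\varphi)$. Once the strings of oscillation $1$ are removed, $H$ has the form \eqref{eq:chain}.

Let $\delta(\varphi)$ be a bound from Theorem~\ref{thm:glue}, computed with $\Ec=\Ec(\varphi)$ from \eqref{eq:dirichlet}. It remains valid if we delete strings from $H$, or add any Hermitian operator supported on $\{\varphi=0\}$.

A \emph{dissection} is a finite rooted tree with a function $\varphi_\nu:[n]\to[0,1]$ at each node $\nu$. Write
\[
U_\nu=\{\varphi_\nu>0\},\qquad A_\nu=\{\varphi_\nu=1\},\qquad B_\nu=U_\nu\setminus A_\nu .
\]
We require that $\varphi_{\mathrm{root}}\equiv1$, and that the sets $U_\mu$ of the children $\mu$ of each node $\nu$ are disjoint subsets of $A_\nu$. The \emph{bag} of $\nu$ and the \emph{cost} of the dissection are
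\[
X_\nu=U_\nu\setminus\bigcup_{\mu\text{ child of }\nu}A_\mu,\qquad
\mathrm{cost}=\sum_{\nu\ne\mathrm{root}}\big(2\Ec(\varphi_\nu)+\delta(\varphi_\nu)\big).
\]

\begin{prop}\label{prop:dissect}
Suppose that all bags, and the supports of all strings of $H$, have at most $r$ qubits.
\begin{enumerate}
\item The operator $H-(\Hmin-\mathrm{cost})\I$ is a sum of positive semidefinite operators, each supported on a bag or on the support of a string of $H$. In particular, $\Hmin-H_r\le\mathrm{cost}$.
\item Some tree tensor network state, with at most $8^r$ entries per tensor, has energy at most $\Hmin+\mathrm{cost}$.
\end{enumerate}
\end{prop}

\begin{proof}
Obtain $H'$ from $H$ by deleting each string that has oscillation $1$ for some $\varphi_\nu$. The deleted coefficients have absolute sum $a\le\sum_\nu\Ec(\varphi_\nu)$.

\emph{Part 1.} We have $H'-(\Hmin-a)\I\succeq0$ and
\[
H-(\Hmin-2a)\I=\big(H'-(\Hmin-a)\I\big)+\sum_{P\text{ deleted}}\big(|h_P|\I+h_PP\big).
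\]
It is therefore enough to prove the following claim, and to apply it at the root.

\begin{quote}
Let $Q\succeq0$ be a sum of some of the terms of $H'$ supported in $U_\nu$ and a Hermitian operator supported in $B_\nu$. Then $Q+\sum_\mu\delta(\varphi_\mu)\I$, summed over the proper descendants of $\nu$, is a sum of positive semidefinite operators supported on bags.
\end{quote}

For a leaf, $X_\nu=U_\nu$ and there is nothing to prove. Otherwise we split off the children $\mu$ one at a time. Just before we treat $\mu$, the current operator is positive semidefinite and acts on $U_\nu$ minus the sets $A_{\mu'}$ of the earlier children. It is a sum of terms of $H'$ and an operator supported on the union of $B_\nu$ and the earlier sets $B_{\mu'}$.

The function $\varphi_\mu$ vanishes on this union. So \eqref{eq:split} applies to the current operator with $\delta=\delta(\varphi_\mu)$. The part $\Hin+Y$ satisfies the hypothesis of the claim at $\mu$, and is handled by induction. The part $\Hout-Y+\delta\I$ becomes the current operator. After the last child, it is supported on $X_\nu$.

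\emph{Part 2.} Visit the nonroot nodes, each after its descendants. At $\nu$ we restrict the qubits of $A_\nu$ to a subspace $\Kc_\nu$, and compress $H'$ accordingly.

Every set restricted earlier lies in $\{\varphi_\nu=0\}$ or in $\{\varphi_\nu=1\}$. A compression of a Hermitian contraction is again a Hermitian contraction. The current Hamiltonian therefore has the form \eqref{eq:chain} for $\varphi_\nu$, with the same parameters as before. Let $\rho$ be the marginal of one of its ground states on layers $0,\dots,m-1$. Among the states $\sigma$ that agree with $\rho$ on $\Hc_B$, choose an extreme point that minimizes $\Tr\sigma\Hin$. Then $\widehat E$ is at most the current ground state energy.

By the usual rank argument for extreme points (compare \cite{Choi}), $\operatorname{rank}\sigma\le\dim\Hc_B$. Indeed, otherwise some nonzero Hermitian operator on the range of $\sigma$ would have zero marginal on $\Hc_B$, and $\sigma$ could be perturbed by it in both directions. The marginal of $\sigma$ on layer $m$ is thus supported on a subspace $\Kc_\nu$ of dimension at most $(\dim\Hc_B)^2=4^{|B_\nu|}$. Apply Theorem~\ref{thm:glue} with layer $m$ replaced by $\Kc_\nu$. It shows that the restriction raises the ground state energy by at most $\delta(\varphi_\nu)$.

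Since $\|H-H'\|\le a$, a ground state of the final compression has $H$-energy at most $\Hmin+\mathrm{cost}$. It is given by a vector at the root and the inclusions
\[
\Kc_\nu\subseteq(\mathbb C^2)^{\otimes(X_\nu\setminus B_\nu)}\otimes\bigotimes_{\mu\text{ child of }\nu}\Kc_\mu .
\]
The set $B_\nu$ and the sets $B_\mu$ of its children are disjoint subsets of $X_\nu$. Each tensor therefore has at most $2^r4^r$ entries.
\end{proof}

\section{Proof of Theorem~\ref{thm:lattice}}

The following comparison of norms is proved in Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:norm}
If $H$ has range $w$ on $\ZZ^D$, then $|H|_1\le C\|H\|$, where $C$ depends only on $D$ and $w$.
\end{lemma}

Let $S$ be the largest power of two with $2^{D+2}DwS^{D-1}\le r$. We take $r_0$ large enough that $S\ge2$ and $r\ge(w+1)^D$. Partition $\ZZ^D$ into cubes of side $S$, shifted by a uniformly random vector in $\{1,\dots,S\}^D$, and subdivide them dyadically down to side $1$. The cubes that contain a qubit form a tree below an additional root.

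For each dyadic side $s\le S$ define a number of layers $m_s$ and an offset $o_s$ by
\[
m_s=(S/s)^{D-1},\qquad o_S=0,\qquad o_{s/2}=o_s+wm_s .
\]
Since $D\ge2$, we have $o_s+wm_s\le2wm_s$. For a cube $Q$ of side $s$, let $d_Q(v)$ be the $\ell_\infty$-distance from $v$ to $\ZZ^D\setminus Q$. Set
\[
\varphi_Q(v)=\clip\Big(\frac1{m_s}\Big\lceil\frac{d_Q(v)-o_s}{w}\Big\rceil\Big).
\]
Then $U_Q=\{d_Q>o_s\}\subseteq Q$ and $A_Q=\{d_Q>o_s+w(m_s-1)\}$. For a child $Q'$ of $Q$ we have $d_{Q'}\le d_Q$, so $U_{Q'}\subseteq A_Q$. These functions therefore form a dissection.

\paragraph{The bags.}
Call $\{v\in Q:d_Q(v)\le2wm_s\}$ the \emph{collar} of $Q$. It contains every qubit of $Q$ outside $A_Q$, and it has at most
\[
2D\cdot2wm_s\cdot s^{D-1}=4DwS^{D-1}
\]
points. The bag of a cube of side at least $2$ lies in the collars of its at most $2^D$ children. It thus has at most $r$ qubits. The bag of a leaf has at most one qubit, and the bag of the root is empty.

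\paragraph{The cost.}
The function $d_Q$ is $1$-Lipschitz, so $\osc_P(\varphi_Q)\in\{0,1/m_s\}$ for every string $P$ of $H$. Theorem~\ref{thm:glue}(a) applies, and the cost is $74\sum_Q\Ec(\varphi_Q)$.

If $\osc_P(\varphi_Q)\ne0$, then $\supp P$ contains a point of $U_Q$ within distance $w$ of a qubit outside $A_Q$. That point lies in the collar of $Q$. Each support has at most $(w+1)^D$ points. A fixed point lies in the collar of its cube of side $s$ with probability at most $4DwS^{D-1}/s^D$. Hence
\[
\mathbb E\sum_{Q\text{ of side }s}\Ec(\varphi_Q)\le C|H|_1\,\frac{S^{D-1}}{s^D}\,\frac1{m_s^2}=C|H|_1\,\frac{s^{D-2}}{S^{D-1}} .
\]
The sum of $s^{D-2}/S^{D-1}$ over dyadic $s\le S$ is at most $2/S$ if $D\ge3$. It equals $(1+\log_2S)/S$ if $D=2$. Choose a shift whose cost is at most the expectation. Since $S\ge cr^{1/(D-1)}$, Proposition~\ref{prop:dissect} and Lemma~\ref{lem:norm} give the theorem. \qed

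\section{Proofs of Theorem~\ref{thm:graph} and Corollary~\ref{cor:alg}}

On a general graph, the cutoff functions available to us have gradients of very different sizes on different edges. This is why we need Theorem~\ref{thm:glue}(b). For a vertex set $V$, let $\Dc_V(g)=\sum(g(u)-g(v))^2$, where the sum is over the edges $uv$ inside $V$. The next lemma is proved in Appendix~\ref{app:sep}.

\begin{lemma}\label{lem:sep}
Let $G$ be as in Theorem~\ref{thm:graph}, and let $V$ be a set of $k\ge2$ vertices.
\begin{enumerate}
\item $V$ has a partition into two sets of size at most $31k/32$, joined by at most $Ck^{1-1/D}$ edges.
\item For $1\le q\le k$ there is $g:V\to[-1,1]$ such that $\{g>0\}$ and $\{g<0\}$ are nonempty and have size at most $31k/32$, and
\[
\big|\{|g|<1\}\big|\le q,\qquad\Dc_V(g)\le Ck^{2-2/D}/q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
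Put
\[
\ell=1+\Big\lceil\frac{2\log r}{\log(32/31)}\Big\rceil,\qquad q=\frac r\ell,\qquad k_0=q^{D/(D-1)},\qquad \gamma=q^{-1/(D-1)} .
\]
For large $r$ we have $q\ge2$. Note that $k_0\le r^2$ and $k_0^{-1/D}=k_0^{1-2/D}/q=\gamma\ge1/q$.

\emph{The dissection.} Apply the first part of Lemma~\ref{lem:sep} repeatedly, until all parts have at most $k_0$ vertices. Call the resulting parts \emph{pieces}. Splitting a set of size $k>k_0$ cuts at most $Ck^{-1/D}$ edges per vertex, and the sizes decrease geometrically. So at most $C\gamma n$ edges join different pieces.

The pieces are the children of the root, and we assign them depth $0$. Each nonroot node $\nu$ will carry a set $V_\nu$ and a function $f_\nu$ with values in $[0,1]$ and support $V_\nu$. For a piece, $f_\nu$ is its indicator function. Whenever $|V_\nu|>q$, take $g_\nu$ from the second part of the lemma and create two children $\nu^\pm$ with
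\[
V_{\nu^\pm}=\{\pm g_\nu>0\},\qquad f_{\nu^\pm}=\min\{f_\nu,\pm g_\nu\}\ \text{ on }V_{\nu^\pm}.
\]
All depths are at most $\ell-1$. For a node of depth $t$ set
\[
\varphi_\nu=\clip(\ell f_\nu-t).
\]
Then $U_\nu=\{f_\nu>t/\ell\}$ and $A_\nu=\{f_\nu\ge(t+1)/\ell\}$. Since $f_{\nu^\pm}\le f_\nu$, this is a dissection.

\emph{The bags.} The bag of a leaf has at most $q$ vertices. Let $\nu$ be an internal nonroot node and $v\in V_\nu$. If $|g_\mu(v)|=1$ for $\mu=\nu$ and for all its nonroot ancestors, then $f_{\nu^\pm}(v)=1$ for one of the two signs, and so $v\notin X_\nu$. Hence $|X_\nu|\le\ell q=r$. The bag of the root is empty.

\emph{The cost.} For an edge $uv$ inside a piece, let $s_t=\sum_\nu|f_\nu(u)-f_\nu(v)|$, summed over the nodes of depth $t$. Then $s_0=0$. We compare the contribution of an internal node $\nu$ to $s_t$ with that of its children to $s_{t+1}$.
\begin{itemize}
\item If $V_\nu$ contains at most one endpoint, the contribution does not increase.
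\item If it contains both and $g_\nu(u)g_\nu(v)\le0$, the children contribute at most $|g_\nu(u)|+|g_\nu(v)|=|g_\nu(u)-g_\nu(v)|$.
\item If it contains both and $g_\nu(u)g_\nu(v)>0$, they contribute at most the larger of $|f_\nu(u)-f_\nu(v)|$ and $|g_\nu(u)-g_\nu(v)|$.
\end{itemize}
Consequently $s_t\le\sum_\nu|g_\nu(u)-g_\nu(v)|$, summed over the at most $\ell$ internal nonroot nodes that contain both endpoints. The sets $V_\nu$ of a given depth are disjoint, so
\[
\sum_\nu\Dc_{V_\nu}(g_\nu)\le C\ell n\,k_0^{1-2/D}/q=C\ell\gamma n .
\]
By the Cauchy--Schwarz inequality, $\sum_{uv}s_t^2\le C\ell^2\gamma n$ for each $t$.

Passing from $f_\nu$ to $\varphi_\nu$ multiplies squared differences by at most $\ell^2$, and there are $\ell$ depths. An edge between two pieces contributes at most $2$ at each depth. Each edge carries at most nine strings. Altogether,
\[
\sum_\nu\Ec(\varphi_\nu)\le CJ\ell^5\gamma n .
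\]
Apply Theorem~\ref{thm:glue}(b) with $\eta_\nu=\Ec(\varphi_\nu)+J|V_\nu|/q$. The quantities $m$, $|\Ic|$ and $\Lambda/J$ are $O(k_0)$, and $\eta_\nu\ge J/q$, so the logarithm is $O(\ell)$. Moreover, $\sum_\nu|V_\nu|/q\le\ell\gamma n$. The cost is therefore at most
\[
CJ\ell^7\gamma n\le CJn\,\ell^8r^{-1/(D-1)},
\]
and Proposition~\ref{prop:dissect} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Choose $r=O(R)$ so that the dissections above cost at most half of the permitted error. The second statement is then Proposition~\ref{prop:dissect}(2).

The dissections can be found in time polynomial in the input length and $r$. On the lattice we try all shifts. On a graph, the proof of Lemma~\ref{lem:sep} only needs vectors whose Rayleigh quotients are within a constant factor of the assumed bound.

Now minimize the energy over families of states on the bags and on the supports of the strings, subject to agreement on all intersections. The marginals of a ground state are feasible, so the minimum is at most $\Hmin$. Any feasible family defines a linear functional on the span of the Pauli strings supported in these sets. This functional is nonnegative on each summand in Proposition~\ref{prop:dissect}(1), so the minimum is at least $\Hmin-\mathrm{cost}$.

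This semidefinite program has $O(n\log r)$ blocks of order at most $2^r$. In the coordinates given by Pauli expectations, its feasible set lies in the unit $\ell_\infty$-ball and contains the $\ell_\infty$-ball of radius $4^{-r}$. The ellipsoid method solves it to the required accuracy in the stated time.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We route a hard system of parity equations through the lattice. For noncommutative lower bounds without geometric constraints, see \cite{KN}.

Choose $N$ independent, uniformly random equations $z_iz_jz_k=\pm1$ in $N/16$ variables $z_i\in\{\pm1\}$. Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} show the following, for an absolute $c>0$ and with probability $1-o(1)$. There is a linear functional $\widetilde{\mathbb E}$ on functions of $z$ such that $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}|f|^2\ge0$ whenever $\deg f\le cN$, and $\widetilde{\mathbb E}[z_iz_jz_k]$ equals the prescribed sign for every equation.

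By Hoeffding's inequality and a union bound, every assignment violates at least $N/3$ equations, except with probability $2^{N/16}e^{-N/18}=o(1)$. Let $d_i$ be the number of occurrences of $z_i$. By Markov's inequality, $\sum_id_i^2\le CN$ with probability at least $1/2$. Fix a system with all three properties, with $N=\Theta(r)$ and $cN\ge3r$.

\paragraph{Lattices.}
Take one token for each of the $3N$ occurrences, and let $L=\lceil(3N)^{1/(D-1)}\rceil$. Fix a Hamiltonian path in the grid $[L]^{D-1}$. In the initial arrangement, the tokens of each variable are consecutive along the path. In the final arrangement, the tokens of each equation are consecutive. Any permutation of this grid can be realized by $O(L)$ rounds of swaps along disjoint edges \cite{ACG}. Fix such a routing between the two arrangements.

Place a qubit at $(v,t)\in\ZZ^D$ whenever a token is at $v$ after round $t$. Let $H$ be the sum of the diagonal projectors that penalize
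\begin{itemize}
\item different values on successive qubits of one token;
\item different values on consecutive tokens of one variable in round $0$;
\item a violated equation on its three tokens in the last round.
\end{itemize}
Then $H$ has range $2$ and $\|H\|\le CNL$.

Suppose that a basis state incurs $k$ penalties. Give each variable the value of its first token in round $0$. An equation violated by this assignment has a penalty of its own, or a penalty along one of its tokens, or a variable with a penalty in round $0$. By the Cauchy--Schwarz inequality, $N/3\le k+\sqrt{CNk}$. Hence $\Hmin\ge cN$.

Let $|\hat z\rangle$ be the basis state in which every qubit carries the value of its variable, and put $\mathcal L(X)=\widetilde{\mathbb E}\langle\hat z|X|\hat z\rangle$. Then $\mathcal L(\I)=1$ and $\mathcal L(H)=0$. Any $A\in\Span(\mathcal P_{n,\le r})$ can be written as $\sum_u\mathsf X^uA_u$, with distinct bit flips $\mathsf X^u$ and diagonal operators $A_u$ of weight at most $r$. Therefore
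\[
\mathcal L(A^\dagger A)=\sum_u\widetilde{\mathbb E}\,\big|\langle\hat z|A_u|\hat z\rangle\big|^2\ge0 .
\]
It follows that $H_r\le0$, and $\Hmin-H_r\ge cN\ge c\|H\|/L\ge c\|H\|r^{-1/(D-1)}$.

\paragraph{Planar graphs.}
Start from the construction for $D=2$. Replace each crossing of two tokens, and each parity check, by a planar circuit of constant size made of AND and NOT gates. Such circuits exist: XOR is a planar circuit of four NAND gates, and a crossing is a planar circuit of three XORs (see \cite{Gold}).

Enforce the relation $y=x\wedge x'$ between bits by the penalty $xx'-2xy-2x'y+3y$. It is zero when the relation holds and at least $1$ otherwise. Its interaction graph is a triangle, whose edge $xx'$ can be drawn along the two input wires. A NOT gate needs one edge, and the output of a check needs a one-qubit penalty.

The result is a $2$-local Hamiltonian with bounded coefficients on a bounded-degree planar graph with $n=O(N^2)$ vertices. A violated gate affects at most two tokens or one equation, so again $\Hmin\ge cN$. The intended value of each qubit depends on at most three variables, so the argument for $H_r\le0$ applies with degree $3r$. Thus $\Hmin-H_r\ge cn/r$. \qed

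\section{Conclusion and future work}

In dimension $D\ge2$, the worst-case convergence exponent of the SOHS hierarchy is $1/(D-1)$ for both quantum and classical finite-range Hamiltonians. Quantum marginals cannot always be glued, but the resulting error is controlled by the conductance of their overlap. This is small enough for nested dissection to work.

For $D\ge3$ our upper and lower bounds agree up to constants. For $D=2$ they differ by a factor $\log r$, and we do not know which is correct. On planar graphs the gap is a larger power of the logarithm. A natural first step would be to remove the logarithms from Theorem~\ref{thm:glue}(b). Theorem~\ref{thm:graph} also requires bounded degree, and the optimal rate on planar graphs of unbounded degree remains open. Finally, Corollary~\ref{cor:alg}(2) is an existence statement. It would be useful to turn it into a practical method for finding the tensors.

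\appendix

\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

The map $\zeta=1/z-z/4$ sends $\DD$ conformally onto the right half-plane, with $1\mapsto3/4$ and $0\mapsto\infty$. It sends $i[-t,t]$ to the part of the imaginary axis where $|\zeta|\ge1/t+t/4$. Hence
\[
\omega(i[-t,t])=\frac2\pi\arctan\frac{3t}{4+t^2}.
\]
For $t\le1$ this is at most $3t/(2\pi)\le t/2$. By concavity of $\arctan$, it is at least $\frac{2t}\pi\arctan\frac35\ge t/3$.

For the second part, subtract from $u$ the bounded harmonic extension of $g$, and regard the difference as a function $v$ of $\zeta$. By the maximum principle, $v\le0$. The function $v+\kappa\Re\zeta$ is subharmonic and grows at most linearly. It is bounded above on the positive real axis, and its upper limits on the imaginary axis are nonpositive.

The Phragm\'en--Lindel\"of principle, applied in each of the two quadrants, shows that this function is bounded above. Applied once more in the half-plane, it shows that the function is nonpositive. Evaluating at $\zeta=3/4$ gives the claim. \qed

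\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

Put two nonidentity strings of $H$ in the same class if they differ by a translation in $(w+1)\ZZ^D$. The number of classes is bounded in terms of $D$ and $w$.

The strings in a class $\mathcal C$ have disjoint supports. A product of two or more of them has diameter greater than $w$, so it does not occur in $H$. The operators $\rho_\pm=2^{-n}\prod_{P\in\mathcal C}(\I\pm\operatorname{sgn}(h_P)P)$ are therefore states, and
\[
\Tr H\rho_\pm=h_{\I}\pm\sum_{P\in\mathcal C}|h_P| .
\]
It follows that $\sum_{P\in\mathcal C}|h_P|\le\|H\|$. Summing over the classes proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Put $\lambda=C_0(k/2)^{-2/D}$. We first construct $F:V\to[0,1]$ with
\begin{equation}\label{eq:F}
|\{F=1\}|\ge k/32,\qquad|\{F=0\}|\ge k/4,\qquad\Dc_V(F)\le32\lambda k .
\end{equation}

\emph{A single cutoff.} Let $V'\subseteq V$ have at least $\max\{2,k/2\}$ vertices. Take a nonzero function of mean zero on $V'$ with Rayleigh quotient at most $\lambda$, and subtract a median. This does not decrease its norm. The Dirichlet forms of the positive and negative parts add up to at most that of the whole. So one of these parts is a nonzero function $f\ge0$, supported on at most $k/2$ vertices, with $\Dc_{V'}(f)\le\lambda\|f\|_2^2$.

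For $j\in\ZZ$ let $a_j=|\{f\ge2^j\}|$ and $f_j=\clip(2^{1-j}f-1)$. Then $f_j=1$ on exactly $a_j$ vertices, and its support has at most $a_{j-1}$ vertices. With $\Sigma=\sum_j4^ja_j$ we have
\[
\sum_j4^j\Dc_{V'}(f_j)\le4\Dc_{V'}(f)\le16\lambda\Sigma,\qquad\sum_j4^ja_{j-1}=4\Sigma .
\]
Hence some $j$ with $a_j>0$ satisfies $\Dc_{V'}(f_j)/(16\lambda)+a_{j-1}/4\le2a_j$. For this $j$,
\[
\Dc_{V'}(f_j)\le32\lambda a_j,\qquad|\{f_j>0\}|\le\min\{8a_j,k/2\}.
\]

\emph{Balancing.} Start with $F=0$. While $|\{F=1\}|<k/32$, apply the preceding step to $V'=\{F<1\}$, and replace $F$ by $\max\{F,f_j\}$ on $V'$. The set $\{F=1\}$ gains $a_j$ vertices. Differences across edges that leave $V'$ can only decrease, so $\Dc_V(F)$ increases by at most $\Dc_{V'}(f_j)\le32\lambda a_j$. Before the last step the support of $F$ has at most $8k/32$ vertices, and the last step adds at most $k/2$. This proves \eqref{eq:F}.

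\emph{Part 1.} Choose $t\in(0,1)$ uniformly. The expected number of edges between $\{F>t\}$ and $\{F\le t\}$ is
\[
\sum_{uv}|F(u)-F(v)|\le\sqrt{\Delta k\,\Dc_V(F)}\le Ck^{1-1/D}.
\]
By \eqref{eq:F}, both sets have at most $31k/32$ vertices.

\emph{Part 2.} Let $p=\lceil2k/q\rceil\le3k/q$, and put $g_j=2\clip(pF-j)-1$ for $j=0,\dots,p-1$. The sets $\{|g_j|<1\}$ are disjoint, and $\sum_j\Dc_V(g_j)\le4p^2\Dc_V(F)$. So some $j$ satisfies both
\[
\big|\{|g_j|<1\}\big|\le2k/p\le q\qquad\text{and}\qquad\Dc_V(g_j)\le8p\,\Dc_V(F)\le Ck^{2-2/D}/q .
\]
Finally, $g_j=1$ on $\{F=1\}$ and $g_j=-1$ on $\{F=0\}$, which gives the claims about $\{g_j>0\}$ and $\{g_j<0\}$. \qed

\end{document}
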